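# A Short Derivation of the Optimal Sampling Density for Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panknin, Müller and Nakajima found the training density that asymptotically minimizes the *mean integrated squared error* (MISE) of *local polynomial smoothing* (LPS) with locally tuned isotropic bandwidths. We give an elementary, self-contained proof of their theorem. A suitably weighted geometric mean of squared bias, variance and training density depends on neither the bandwidth nor the density. One application of the inequality of arithmetic and geometric means therefore identifies the optimum and shows that it is global and unique. The required error expansion follows from Chebyshev's inequality and Taylor's theorem. We also justify the passage from the pointwise expansion to the exact MISE, which the original proof takes for granted.

**Highlights**

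- One three-term inequality replaces the bias–variance balancing, the Stone–Weierstrass approximation and the calculus of variations
- No asymptotic result on LPS is imported
- The proof covers every dimension, every odd order and every compact input space

## 1. Introduction

When labels are expensive, it pays to choose where they are requested. In nonparametric regression, one expects to need more labels where the target is rough, where the noise is strong and where predictions are frequently needed. Panknin et al. (2021) made this intuition quantitative for LPS.

Let $\mathcal X\subset\mathbb R^d$ be compact. We observe $y_i=f(x_i)+\varepsilon_i$ at i.i.d. inputs $\boldsymbol X_n=(x_1,\dots,x_n)$, with independent, centered noise of variance $v(x_i)$. Given a kernel $k$ and a bandwidth $h>0$, LPS of order $Q$ fits a polynomial of degree at most $Q$ by least squares with weights $k((x_i-x)/h)$. The prediction $\hat f_h(x)$ is the value of this polynomial at $x$. Write

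$$\mathrm{MSE}(x,h)=\mathbb E\big[(\hat f_h(x)-f(x))^2\mid \boldsymbol X_n\big],$$

with the value $\infty$ if the fit is not unique. For a test density $q$ and a set $H_n$ of bandwidth candidates, the objective is

$$\mathrm{MISE}(q\mid\boldsymbol X_n)=\int_{\mathcal X}\inf_{h\in H_n}\mathrm{MSE}(x,h)\,q(x)\,dx. \tag{1}$$

The main theorem of Panknin et al. (2021, Sec. 2.2) expresses the asymptotically optimal training density as a product of powers of $q$, $v$ and a *local function complexity* (LFC). The latter is computed from the *locally optimal bandwidth* (LOB).

Our main idea is as follows. Put $s=Q+1$ and let $p$ be the training density. The squared bias scales as $h^{2s}$, the variance as $1/(ph^d)$, and the labeling budget is spent at rate $p$. Since

$$\big(h^{2s}\big)^{d}\,\Big(\frac1{p\,h^d}\Big)^{2s}\,p^{2s}=1,$$

the inequality of arithmetic and geometric means (AM–GM) bounds a weighted sum of these three terms from below by a quantity free of both $h$ and $p$. Its equality case is the optimal density.

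We prove the error expansion in Sec. 2.1 and the theorem in Sec. 2.2. In Sec. 2.3 we justify integrating the expansion, a step that the original proof makes without argument. We compare with earlier work in Sec. 3 and conclude in Sec. 4.

## 2. Deriving Optimal Training in the Isotropic Case

We work under the hypotheses of Panknin et al. The set $\mathcal X$ is compact, $v$ and $q$ are continuous and bounded away from zero, $Q$ is odd, $f\in\mathcal C^{s}(\mathcal X)$, and the bias coefficient $b$ defined in (4) is nonzero almost everywhere (a.e.).

As usual, $f$ is the restriction of a compactly supported $\mathcal C^s$ function on $\mathbb R^d$, and densities are extended by zero. We write $|A|$ for the volume of a set and $C$ for constants that may change from line to line. Measures are completed, so that suprema and infima over bandwidths are measurable. Finally, let

$$\eta=n^{-1/(2s+d)},\qquad\text{so that}\qquad n\eta^d=\eta^{-2s}.$$

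### 2.1. Preliminaries

Three conventions need to be made explicit.

**Kernel.** The radial kernel $k\ge0$ is Borel, a.e. continuous and bounded below by a positive constant near $0$. The needed moments are ensured by

$$k(u)\le C(1+\|u\|)^{-2s}w(u),\qquad w(u)=(1+\|u\|)^{-a},\quad\text{for some } a>d.$$

This includes the Gaussian kernel and the usual compactly supported ones.

**Bandwidths.** Panknin et al. require bandwidths to be *consistent*, that is, $h\to0$ and $nh^d\to\infty$. This is a hypothesis of the expansion they use, and their appendix declares it a standing requirement. Accordingly, $H_n=[\underline h_n,\overline h_n]$ is any window with

$$n\underline h_n^d\to\infty,\qquad \overline h_n\to0,\qquad \underline h_n/\eta\to0,\qquad\overline h_n/\eta\to\infty .$$

Every consistent sequence lies in such a window. If the infimum in (1) is instead taken literally over all $h>0$, the optimality claim is false (see Appendix A).

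**Training densities.** The competitors are the densities $p$ that are positive a.e. on $\mathcal X$. We also allow dependence on $n$. For densities $p_n$ on $\mathcal X$, write $p_n\rightsquigarrow p$ if, for a.e. $x\in\mathcal X$,

$$p_n(x)\to p(x)\quad\text{and}\quad\int|p_n(x+hu)-p(x)|\,w(u)\,du\to0\qquad(n\to\infty,\ h\to0). \tag{2}$$

For any fixed integrable function $p_n\equiv p$, condition (2) holds a.e. by Lebesgue's differentiation theorem (Folland, 1999, Theorem 8.15, applied to $|p-p(x)|$). Until Sec. 2.3, the reader may think of this case only.

We now make the predictor explicit. Let $M(u)\in\mathbb R^N$ list the monomials of degree at most $Q$, starting with $1$. For a fixed $x$, put

$$u_i=\frac{x_i-x}{h},\qquad S_h[g]=\frac1{nh^d}\sum_{i=1}^n g(u_i),\qquad G=S_h[kMM^\top].$$

By the normal equations, $\hat f_h(x)=\sum_i a_iy_i$, where

$$a_i=\frac{k(u_i)}{nh^d}\,e_1^\top G^{-1}M(u_i),\qquad \mathrm{MSE}(x,h)=\Big(\sum_i a_if(x_i)-f(x)\Big)^2+\sum_i a_i^2v(x_i). \tag{3}$$

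These weights reproduce polynomials: $\sum_i a_iP(x_i)=P(x)$ whenever $\deg P\le Q$.

Let $m(u)$ list the monomials of degree $s$, and let $m(u)^\top\boldsymbol D(x)$ be the Taylor term of order $s$ of $f$ at $x$. Put $\boldsymbol M=\int kMM^\top$, $\boldsymbol\Gamma=\int k^2MM^\top$ and $\boldsymbol B=\int kMm^\top$. The first two matrices are positive definite, and we define

$$b(x)=e_1^\top\boldsymbol M^{-1}\boldsymbol B\boldsymbol D(x),\qquad R=e_1^\top\boldsymbol M^{-1}\boldsymbol\Gamma\boldsymbol M^{-1}e_1>0. \tag{4}$$

**Lemma 1.** *Let $\boldsymbol X_n\sim p_n\rightsquigarrow p$. Let $x$ satisfy (2), $p(x)>0$ and $b(x)\neq0$. Then, uniformly in $h=t\eta\in H_n$,*

$$\eta^{-2s}\,\mathrm{MSE}(x,t\eta)=F_p(x,t)\,(1+o_p(1)),\qquad F_p(x,t)=b(x)^2t^{2s}+\frac{R\,v(x)}{p(x)\,t^d}.$$

*Proof.* We first show that every a.e. continuous Borel function $g$ with $|g|\le Cw$ satisfies

$$\sup_{h\in H_n}\Big|S_h[g]-p(x)\int g\Big|=o_p(1). \tag{5}$$

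By (2), uniformly in $h\in H_n$,

$$\mathbb E\,S_h[g]=\int g(u)p_n(x+hu)\,du\to p(x)\int g,\qquad \operatorname{Var}S_h[g]\le\frac{\mathbb E\,S_h[g^2]}{nh^d}\le\frac C{nh^d}.$$

Fix $\theta\in(1,2]$. Over the grid $h_j=\theta^j\underline h_n\in H_n$, the variances sum to $O(1/(n\underline h_n^d))\to0$. So Chebyshev's inequality gives (5) on the grid, without any use of continuity. Between grid points,

$$\sup_{1\le\tau\le\theta}\big|S_{\tau h_j}[g]-S_{h_j}[g]\big|\le S_{h_j}[\Delta_\theta],\qquad \Delta_\theta(u)=\sup_{1\le\tau\le\theta}|\tau^{-d}g(u/\tau)-g(u)|\le Cw(u).$$

By the grid result, $S_{h_j}[\Delta_\theta]=p(x)\int\Delta_\theta+o_p(1)$ uniformly in $j$. Dominated convergence gives $\int\Delta_\theta\to0$ as $\theta\downarrow1$, which proves (5).

Now let $P_0$ be the Taylor polynomial of degree $Q$ of $f$ at $x$. Uniformly in $i$ and $h\in H_n$,

$$f(x_i)=P_0(x_i)+h^s\big[m(u_i)^\top\boldsymbol D(x)+o(1)(1+\|u_i\|)^{s+1}\big],\qquad v(x_i)=v(x)+o(1)(1+\|u_i\|).$$

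Here we use the continuity of $\boldsymbol D$ and $v$ if $\|u_i\|\le h^{-1/2}$, and their boundedness otherwise. Insert both expansions into (3). The weights reproduce $P_0$, and (5) gives $G=p(x)\boldsymbol M+o_p(1)$ and $S_h[(1+\|u\|)^{2s}k]=O_p(1)$. Hence, again by (5) and uniformly in $h\in H_n$,

$$\sum_i a_if(x_i)-f(x)=h^s\big(e_1^\top G^{-1}S_h[kMm^\top]\boldsymbol D(x)+o_p(1)\big)=h^s\big(b(x)+o_p(1)\big),$$

$$nh^d\sum_i a_i^2v(x_i)=v(x)\,e_1^\top G^{-1}S_h[k^2MM^\top]G^{-1}e_1+o_p(1)=\frac{R\,v(x)}{p(x)}+o_p(1).$$

Both leading coefficients are nonzero, so the claim follows. ∎

### 2.2. Isotropic Optimal Sampling

We recall the complexity measure of Panknin et al.

**Definition 2 (Local function complexity).** Let $h_n(x)\in H_n$ be any LOB, that is, a minimizer of $\mathrm{MSE}(x,\cdot)$. A minimizer up to a factor $1+o_p(1)$ is also allowed. With $C_Q=(dR/(2s))^{1/(2s+d)}$, the LFC is

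$$\mathfrak C^n_Q(x)=C_Q^{\,d}\Big[\frac{v(x)}{p_n(x)\,n}\Big]^{\frac d{2s+d}}h_n(x)^{-d}.$$

The function $F_p(x,\cdot)$ tends to infinity at $0$ and at $\infty$. Its only critical point is

$$t_p(x)=C_Q\big[v(x)/(p(x)b(x)^2)\big]^{1/(2s+d)},$$

and $t_p(x)\eta\in H_n$ for large $n$. Because Lemma 1 is uniform in the bandwidth, it follows that for a.e. $x$, in probability,

$$L_n(x):=\eta^{-2s}\inf_{h\in H_n}\mathrm{MSE}(x,h)\to L_p(x):=F_p(x,t_p(x)),\qquad \frac{h_n(x)}{\eta}\to t_p(x). \tag{6}$$

The leading term of the objective, which Panknin et al. minimize, is thus $\eta^{2s}J(p)$, where

$$J(p)=\int_{\mathcal X}L_p(x)\,q(x)\,dx .$$

**Theorem 3 (Panknin et al., 2021).** *Under the hypotheses above, $J$ has a global minimizer $p_*$ among the training densities, unique up to null sets. If the LFC is computed from any $\boldsymbol X_n\sim p_n\rightsquigarrow p$, then for a.e. $x\in\mathcal X$,*

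$$p_*(x)\;\propto\;\big[\mathfrak C^n_Q(x)\,q(x)\big]^{\frac{2(Q+1)+d}{4(Q+1)+d}}\;v(x)^{\frac{2(Q+1)}{4(Q+1)+d}}\;(1+o_p(1)). \tag{7}$$

*Proof.* The function $\phi=(|b|^{2d}q^{2s+d}v^{2s})^{1/(4s+d)}$ is continuous and a.e. positive on $\mathcal X$. Define $Z$, $p_*$ and $\mu>0$ by

$$Z=\int_{\mathcal X}\phi,\qquad p_*=\phi/Z,\qquad \mu^{2s+d}=d^{-d}\Big(\frac R{2s}\Big)^{2s}Z^{4s+d}.$$

Given a training density $p$, consider at a.e. $x$ the three positive numbers

$$\alpha=\frac{q\,b^2\,t^{2s}}{d},\qquad\beta=\frac{q\,R\,v}{2s\,p\,t^d},\qquad\gamma=\mu p,\qquad\text{where } t=t_p(x).$$

Both $t$ and $p$ cancel in the product $\alpha^d\beta^{2s}\gamma^{2s}=(\mu p_*)^{4s+d}$. By AM–GM,

$$qL_p+2s\mu\,p\;=\;d\alpha+2s\beta+2s\gamma\;\ge\;(4s+d)\,\mu\,p_*. \tag{8}$$

At $t=t_p(x)$ we have $\alpha=\beta$. So equality holds exactly when $\gamma$ equals the geometric mean $\mu p_*$, that is, when $p(x)=p_*(x)$. Integrating (8) gives

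$$J(p)\ge(2s+d)\mu,$$

with equality if and only if $p=p_*$ a.e.

Finally, the second limit in (6) gives $\mathfrak C^n_Q(x)\to|b(x)|^{2d/(2s+d)}$ in probability. Substituting this into $p_*=\phi/Z$ yields (7). ∎

### 2.3. From the Leading Term to the Exact Objective

Panknin et al. identify (1) with its leading term by integrating a pointwise $o_p$-term. We now prove that their conclusion holds for (1) itself. This needs a bound that is uniform in $x$. On an arbitrary compact set, we obtain it by spending a vanishing share of the budget near the boundary.

**Lemma 4.** *There are functions $r_n\ge0$ on $\mathcal X$ with the following properties.*

*(a) We have $\int r_n\to0$, and (2) holds for a.e. $x\in\mathcal X$ with $(r_n,0)$ in place of $(p_n,p)$.*

*(b) Let the density $p$ be bounded above and away from zero on $\mathcal X$, and let $\boldsymbol X_n\sim p_n\propto p+r_n$. Then, with probability tending to one, $\mathrm{MSE}(\cdot,\eta)\le C\eta^{2s}$ a.e. on $\mathcal X$.*

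*Proof.* Every compact set $K$ of positive volume has a subset $K'$ of full volume and subsets $A_1,\dots,A_N$ of positive volume such that

$$|P(x)|\le2\sum_{j=1}^N|P(z_j)|\qquad\text{for all }x\in K',\ z_j\in A_j,\ \deg P\le Q. \tag{9}$$

Indeed, let $K'$ be the support of Lebesgue measure on $K$, and maximize $|\det[M(z_1),\dots,M(z_N)]|$ over $(K')^N$. The maximum is positive, since no nonzero polynomial vanishes on $K'$. Let the $A_j$ be neighborhoods in $K'$ of the maximizing points, so small that the modulus of the determinant stays above half its maximum. Cramer's rule then gives $M(x)=\sum_jc_jM(z_j)$ with $|c_j|\le2$, which implies (9).

Tile $\mathbb R^d$ by congruent closed cubes $I$ with side of exact order $\eta$. Take them so small that $k((y-x)/\eta)\ge k_0>0$ for $x,y\in I$, and discard those with $|I\cap\mathcal X|=0$. Rescaling the sets of (9) from the unit cube gives subsets of each $I$ of volume at least $2\vartheta|I|$, for a fixed $\vartheta>0$. Call $I$ *thin* if $|I\setminus\mathcal X|>\vartheta|I|$.

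- If $I$ is not thin, let its sets $A_j$ be the rescaled sets intersected with $\mathcal X$. Then $|A_j|\ge\vartheta|I|$.
- If $I$ is thin, take the sets $A_j$ of (9) for $K=I\cap\mathcal X$.

Let $r_n$ spread mass $|I|$ uniformly over each $A_j$ of each thin cube $I$.

(a) By construction, $\int_Ir_n\le(N/\vartheta)\,|I\setminus\mathcal X|$ for every cube. Summing over cubes gives

$$\int r_n\le C\,\big|\{y:0<\operatorname{dist}(y,\mathcal X)\le C\eta\}\big|\to0,$$

because $\mathcal X$ is compact. Next, for a.e. $x\in\mathcal X$, condition (2) for the function $\mathbf 1_{\mathcal X}$ says that

$$\delta(h):=\int\mathbf 1_{\mathbb R^d\setminus\mathcal X}(x+hu)\,w(u)\,du\to0\qquad(h\to0).$$

A thin cube within distance $\eta$ of $x$ would bound $\delta(\eta)$ below by a positive constant. So for large $n$ there is none, and $r_n(x)=0$. Consequently $\|y-x\|$, and hence $w((y-x)/h)$, varies by a bounded factor as $y$ ranges over a thin cube. Summing over cubes again gives $\int r_n(x+hu)w(u)\,du\le C\delta(h)$.

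(b) There are $O(\eta^{-d})$ cubes $I$ and sets $A_j$, and each has $p_n$-probability of exact order $\eta^d$. Their expected sample counts are thus of exact order $\eta^{-2s}$. By Chernoff's bound, a binomial count of mean $\lambda$ leaves $[\lambda/2,2\lambda]$ with probability at most $2e^{-\lambda/8}$. So, with probability tending to one, all counts are of exact order $\eta^{-2s}$. We work on this event, with $h=\eta$.

Let $x\in I\cap\mathcal X$ be a point to which (9) applies. By (9), a polynomial of degree at most $Q$ that vanishes at all inputs in $I$ is zero, so $G$ is invertible. By (3), $a_i=k(u_i)P(x_i)$ for a polynomial $P$ of degree at most $Q$. Since the weights reproduce $P$,

$$\ell:=\sum_ik(u_i)P(x_i)^2=P(x).$$

Apply (9) with $z_j$ the input in $A_j$ at which $|P|$ is smallest. This gives

$$\ell^2=P(x)^2\le C\eta^{2s}\sum_{x_i\in I}P(x_i)^2\le C\eta^{2s}\ell,\qquad\text{so}\qquad \ell\le C\eta^{2s}.$$

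The variance in (3) is at most $C\ell$. By Taylor's theorem and Cauchy–Schwarz, the squared bias is at most

$$C\ell\,\eta^{2s}\sum_ik(u_i)\|u_i\|^{2s}\le C\ell\sum_I\sup_{y\in I}w\Big(\frac{y-x}\eta\Big)\le C\ell .$$

None of the constants depends on $x$ or $n$. ∎

**Corollary 5.** *If $\boldsymbol X_n\sim p_n\rightsquigarrow p$ and $c<J(p)$, then*

$$\mathbb P\Big(n^{\frac{2s}{2s+d}}\,\mathrm{MISE}(q\mid\boldsymbol X_n)>c\Big)\to1.$$

*Moreover, there are densities $p^{Q,n}_{\mathrm{Opt}}\rightsquigarrow p_*$ for which*

$$n^{\frac{2s}{2s+d}}\,\mathrm{MISE}(q\mid\boldsymbol X_n)=J(p_*)+o_p(1).$$

*Hence $J(p_*)$ is the best possible constant. Every sequence $p_n\rightsquigarrow p$ that attains it has $p=p_*$ a.e., and so is of the form (7).*

*Proof.* For every finite $T$, (6) and bounded convergence give

$$\mathbb E\int_{\mathcal X}\big|\min(L_n,T)-\min(L_p,T)\big|\,q\to0. \tag{10}$$

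Taking $T$ large proves the first claim.

Now let $p^\epsilon=(1-\epsilon)p_*+\epsilon q$ with $0<\epsilon<1$, and sample from $p_n\propto p^\epsilon+r_n$. By Lemma 4(a), $p_n\rightsquigarrow p^\epsilon$. The function $L_{p^\epsilon}$ is bounded. By Lemma 4(b), for large $T$ the truncation in (10) therefore has no effect, with probability tending to one. So the rescaled MISE converges in probability to $J(p^\epsilon)$.

Since $p^\epsilon\ge(1-\epsilon)p_*$, we have $J(p^\epsilon)\le J(p_*)/(1-\epsilon)$. If $\epsilon_n\to0$ slowly enough, then $p^{Q,n}_{\mathrm{Opt}}\propto p^{\epsilon_n}+r_n$ attains $J(p_*)$, and $p^{Q,n}_{\mathrm{Opt}}\rightsquigarrow p_*$ by Lemma 4(a). The last assertion follows from the first claim and Theorem 3. ∎

**Remark 6.** A correction like $r_n$ cannot be avoided on general compact sets. Take the cusp $\mathcal X=\{z\in[0,1]^2:z_2\le e^{-1/z_1}\}$, a kernel supported in the unit ball, and $\overline h_n=\sqrt\eta$. Under any fixed bounded density, with probability tending to one no input lies within $2\overline h_n$ of the tip, and (1) is infinite. The factor $1+o(1)$ in the original statement leaves room for the correction.

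## 3. Discussion and Related Work

### 3.1. Comparison with the Original Proof

Panknin et al. start from the bias and variance expansions of Masry (1996). They state the asymptotic LOB, prove a balancing relation between bias and variance, and rewrite the error in terms of the LFC. They then smooth the integrand by the Stone–Weierstrass theorem, find a stationary point of a Lagrangian, bound its normalizing constant, and undo the smoothing.

In our proof, inequality (8) replaces everything from the balancing relation onward. It also proves global minimality and uniqueness, with no smoothness required of the competing densities. Lemma 1 replaces the imported expansions. Those concern one deterministic bandwidth sequence at a time, whereas (1) contains a data-dependent infimum. The uniformity in Lemma 1 is what permits taking that infimum.

Sections 2.1 and 2.2 thus replace the original argument together with the results it quotes. Section 2.3 has no counterpart there.

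### 3.2. Related Work

The formula (7) and the LFC are due to Panknin et al. (2021), and Panknin et al. (2023) use them for Gaussian process models. Optimal design densities for kernel regression go back at least to Müller (1984). The closest predecessor is Cheng et al. (1998), who treat local linear curve estimation with locally optimal bandwidths. Zhao and Yao (2012) study MISE-optimal designs for a wider range of nonparametric problems.

Our tools are classical:

- Once the bandwidth has been eliminated, the density can be optimized by Hölder's inequality, as in optimal allocation problems. Inequality (8) merges these two stages. Choosing AM–GM weights so that all variables cancel is the basic device of geometric programming (Duffin et al., 1967).
- The moment-matrix computation in Lemma 1 is the standard one (Ruppert and Wand, 1994; Masry, 1996).
- Einmahl and Mason (2005) obtain uniformity in the bandwidth from geometric blocks and Talagrand's inequality. We need it only at a fixed point and in probability, so Chebyshev's inequality suffices.
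- The determinant maximization behind (9) is the familiar construction of Fekete points and Auerbach bases.
- The bias cancellation in Appendix A is known from kernel density estimation (Hazelton, 1998; Sain and Scott, 2002).

## 4. Conclusion and Outlook

The optimal training density for LPS is the equality case of a single AM–GM inequality. At the optimum, test-weighted squared bias, test-weighted variance and training density are proportional to each other throughout the input space, which explains the exponents in (7).

Inequality (8) uses only the power laws of bias and variance. It could therefore also serve in the non-isotropic, indefinite case that Panknin et al. leave open, if an expansion with a design-independent bias coefficient can be established there.

## Appendix A. A Toy-Example with Unrestricted Bandwidths

This appendix is not needed for the proof. It shows that the consistency requirement cannot be dropped: if (1) ranges over all $h>0$, then $p_*$ can be beaten by any prescribed factor.

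Let $\mathcal X=[-1,1]$, $Q=1$, $f(x)=x^2$, $v\equiv1$, $q\equiv\frac12$ and $k(u)=\frac34(1-u^2)_+$. Then $p_*\equiv\frac12$ and $L_{p_*}\equiv J_*:=J(p_*)>0$. For a density $p$ bounded away from zero, put

$$\nu_j=\int(y-x)^jk\Big(\frac{y-x}h\Big)p(y)\,dy,\qquad B(x,h)=\frac{\nu_2^2-\nu_1\nu_3}{\nu_0\nu_2-\nu_1^2},\qquad 0<h\le\infty .$$

Fix $x$ and $\delta>0$. The integrands are Lipschitz in $1/h$, so the law of large numbers holds uniformly over $h\in[\delta,\infty]$. Uniformly over this range, the conditional bias converges in probability to $B(x,h)$, and the variance is $O_p(1/n)$. If $p$ is constant on $[x-h,x+h]$, then $B(x,h)=h^2/5$.

*Sampling from $p_*$.* Here $B(0,h)=\nu_2/\nu_0>0$ for all $h\in[\frac12,\infty]$, and $B(x,h)=h^2/5$ for $|x|,h\le\frac12$. By compactness, there is $\rho>0$ such that $B(x,h)>0$ for all $|x|\le\rho$ and $0<h\le\infty$. Fix such an $x$.

For each $\delta>0$, we have $n^{4/5}\inf_{h\ge\delta}\mathrm{MSE}(x,h)\to\infty$ in probability. This remains true for $\delta=\overline h_n\to0$ slowly enough. For $h\le\underline h_n=n^{-1/2}$, only $O_p(n^{1/2})$ weights are nonzero. They sum to one, so the variance is at least of order $n^{-1/2}$.

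Thus the first limit in (6) holds at $x$ for the unrestricted infimum too. As in (10),

$$n^{4/5}\,\mathrm{MISE}\ge\rho J_*-o_p(1).$$

*Sampling from a concentrated density.* For $0<\epsilon<1$, let $p$ be positive and constant on each of $\{|x|\le\epsilon\}$ and $\{\epsilon<|x|\le1\}$. Give the second set so little mass that $p\ge\frac12$ on the first and $\sigma^2:=\int y^2p(y)\,dy<\epsilon^2$.

For $\epsilon<|x|<1$, we have $B(x,\delta)>0$ for small $\delta$, whereas $B(x,\infty)=\sigma^2-x^2<0$. By the intermediate value theorem, with probability tending to one the conditional bias vanishes at some finite $h>\delta$. Hence $\inf_{h>0}\mathrm{MSE}(x,h)=O_p(1/n)$. For $|x|\le\epsilon$, we have $L_p(x)\le J_*$.

The interval $\mathcal X$ can be tiled without thin cubes, so Lemma 4(b) applies with $r_n=0$. Bounded convergence gives

$$n^{4/5}\,\mathrm{MISE}\le\epsilon J_*+o_p(1).$$

Since $\rho$ is fixed and $\epsilon$ is arbitrary, the claim follows.
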